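# How Much Speedup Buys Universal Packet Scheduling?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mittal et al. showed that no packet scheduler can replay every schedule from its output times alone. They also showed that Least Slack Time First (LSTF) handles as many congestion points as any scheduler can, namely two. We ask: *how much faster must the links be for a universal scheduler to exist, and is LSTF still the best candidate?*

We study perfect replay by preemptive schedulers that communicate only through packet headers, in the worst case over networks. With at most $k$ congestion points per packet, we determine the optimal speedup to within an additive 1.1. It is about $(k-1)/\ln 2$, and exactly 3 for $k=3$. LSTF, with slacks computed from the original link rates, needs exactly $(k-1)^{k-1}/(k-2)^{k-2}\sim ek$. It is therefore suboptimal for every $k\ge3$, and from $k=6$ on even simple priorities need less. On layered schedules, however, LSTF is exactly optimal, with speedup $k-1$.

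## 1 Introduction

A universal packet scheduler (UPS), as defined by Mittal, Agarwal, Ratnasamy and Shenker [1], is told when each packet left the network under some other scheduler, and must deliver it no later. They proved that simple priorities can do this with one congestion point per packet, that LSTF can with two, and that nothing can with three. On this scale, LSTF comes closest to universality.

The scale stops at two, so it cannot compare schedulers on longer paths. Switch design suggests another scale. A switch with input queues can emulate an output-queued switch if its fabric runs twice as fast [2]. In this paper we ask the corresponding question for a whole network.

There are two ways to read the answer. As a statement about networks, it gives the bandwidth that makes up for not knowing where each packet originally waited. As a statement about algorithms, it ranks schedulers at every path length, and the ranking turns out to differ from the one in [1].

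We define the model and state our results in §2, discuss related work in §3, and list open questions in §4. All proofs are in the appendix.

## 2 Theory: Replaying Schedules on Faster Links

### 2.1 Definitions and Overview

**Network Model:** A network consists of store-and-forward nodes with unlimited buffers, joined by links with propagation delays. Parallel links are allowed. A *load* is a finite set of packets. Each packet $p$ has an arrival time $i(p)$, a simple path, and a positive transmission time at each node of that path. Packet sizes and node rates are arbitrary.

The nodes are the *congestion points*, and routers at which no queue can form are absorbed into the links. As in the examples of [1], we thus count every place where a packet can wait, whether or not it waits there in the original schedule. Each packet has at most $k\ge2$ congestion points, and we write
$$m=k-1 .$$

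**Replay with Speedup:** A *schedule* is a load together with an output time $o(p)$ for each packet. It is *viable* if some nonpreemptive execution, not necessarily work-conserving, produces exactly those times. Under *speedup* $s\ge1$, transmission times are divided by $s$ and nothing else changes. A scheduler *replays* the schedule if every packet $p$ exits by $o(p)$. As in [1], the replay may preempt.

**Local Schedulers:** Initialization is black-box: a packet enters knowing only its size, its path, $i(p)$ and $o(p)$. A scheduler is *local* if each node's actions depend only on the network, the node's identity, the time, and the history of packets it has received. Nodes may keep unlimited state and write unlimited information into headers, but they send no other messages. Every candidate UPS allowed in [1] is local, and our algorithms obey the stricter constraints of [1].

Let $s^*(k)$ be the infimum of the speedups at which every network has a deterministic local scheduler that replays all viable schedules with at most $k$ congestion points per packet. By [1], $s^*(2)=1$.

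**Three Candidates:** A packet's *slack* is its total waiting time in the original schedule.

*(1) LSTF.* We use the equivalent deadline form from [1, Appendix E]. A packet's rank at a node is the latest time it could leave that node and still exit by $o(p)$ at the original rates. Lower ranks go first.

*(2) Simple priorities.* A packet has the same rank at every node: $o(p)-i(p)$ minus its total propagation delay.

*(3) Geometric split.* Let $x_j=\varphi(j/m)$, where
$$\varphi(u)=\begin{cases}1-4^{-u},&0\le u\le 1/2,\\ 4^{u-1},&1/2\le u\le1.\end{cases}$$
A packet may spend a fraction $x_j$ of its slack in its first $j$ hops, and all of it by its last hop. The ingress turns these allowances into per-hop deadlines, and each node serves the earliest deadline first.

### 2.2 Theoretical Results

**Key Results:** All statements concern viable schedules with at most $k=m+1$ congestion points per packet.

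**Theorem 1 (the optimal speedup).**
$$\frac{m}{\ln2}-1\;\le\; s^*(k)\;\le\;\frac{4^{1/m}+1}{4^{1/m}-1}\;\le\;\frac m{\ln 2}+\frac{\ln 2}{3m}.$$
*The geometric split achieves the upper bound on every network. Moreover, $s^*(3)=3$.*

**Theorem 2 (LSTF).** *LSTF with speedup $s$ replays all such schedules on all networks if and only if $s\ge m^m/(m-1)^{m-1}$, where $0^0=1$.*

**Theorem 3 (priorities).** *Simple priorities with speedup $2k$ replay all such schedules on all networks.*

Call a schedule *layered* if every node has the same position in the paths of all packets that visit it.

**Theorem 4 (layered schedules).** *LSTF with speedup $m$ replays all such schedules that are layered. For $1\le s<m$, there is a network on which no deterministic local scheduler with speedup $s$ does so.*

| $k$ | Optimal speedup | LSTF (threshold) | Priorities (sufficient) |
|---|---|---|---|
| 2 | 1 | 1 | 4 |
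| 3 | 3 | 4 | 6 |
| 4 | 3.32 to 4.41 | 6.75 | 8 |
| 6 | 6.21 to 7.26 | 12.21 | 12 |
| 10 | 11.98 to 13.01 | 23.09 | 20 |

The lower bounds of Theorems 1 and 4 extend to randomized schedulers that must replay the whole schedule with any fixed positive probability (Appendix E.4). The lower bound of Theorem 2 also holds if LSTF computes its slacks from the faster rates.

**Main Takeaway:** *Beyond two congestion points, LSTF is not the scheduler closest to universal when closeness is measured by worst-case speedup. On long paths it needs $e\ln2\approx1.88$ times the optimum, while a slack split fixed at the ingress is within an additive 1.1 of it.*

**Intuition:** The last hop is free, because $o(p)$ reveals exactly when the packet was served there [1]. At any other hop, a backlog that must clear in time $\Delta$ can mix two kinds of packets. Old packets may originally have been served long ago, and young ones far in the future. If these times reach back $A\Delta$ and forward $B\Delta$, the node needs a speedup of about $A+B$.

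To stay within these limits, a packet that has used a fraction $x$ of its slack must be allowed a further $\max\{x/A,(1-x)/B\}$ at its next hop. Its slack then lasts for about $(A+B)\,H\!\left(\frac{A}{A+B}\right)$ hops, where $H$ is the binary entropy in nats. The maximum of $H$ is $\ln 2$, attained at $A=B$.

LSTF is far from this balance. It lets bursts of old packets take a fixed fraction of a young packet's remaining slack at every hop, and the victims then form the next burst. In a layered schedule old and young packets never meet, so this feedback disappears.

## 3 Related Work

The closest work is [1], from which we take the model and the observation about the last hop. It does not consider speedup. Speedup is a standard measure in switch emulation [2] and online scheduling [3], including the problem of meeting deadlines on parallel machines [4, 5]. We know of no earlier determination of it for network-wide replay.

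Splitting an end-to-end deadline into local ones is an old idea. Kao and Garcia-Molina [6] compared several rules by simulation, including equal splitting and an analogue of LSTF. Our priority rule is the deadline-monotonic rule of real-time scheduling. Our upper bounds combine a standard busy-period argument with the familiar device of charging shrunken windows to an enlarged interval (see, e.g., [7]).

Leighton, Maggs and Rao [8] proved a lower bound for deterministic schedulers that ignore the future paths of packets, by recursively bringing delayed packets together. We borrow that idea. Since our schedulers see entire paths and the topology, we also need Ramsey's theorem, which we use as Naor and Stockmeyer [9] did to obtain order invariance.

Haeupler et al. [10] give deterministic local schedulers for total completion time. Their overhead is polylogarithmic in the network size when there are polynomially many candidate paths. Our bounds concern individual deadlines and depend on $k$ alone. Boyar et al. [11] give a tight analysis of an LSTF-like rule for maximum flow time on a line, for packets with at most two hops.

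## 4 Open Questions and Future Work

**Exact Values:** Theorem 1 leaves an additive gap for $k\ge4$. *What is $s^*(4)$? Can any assignment of simple priorities beat the leading constant 2?*

**Realistic Networks:** Our lower bounds use original schedules that are not work-conserving. The bound for arbitrary schedulers also uses enormous networks with unequal propagation delays. These results therefore do not conflict with LSTF's good performance in the simulations of [1]. *How does the required speedup depend on the size of the network?*

**Approximate Replay:** We insist that every packet be on time. *How do the three candidates compare if a small fraction may be overdue?*

# Appendix

## A Notations

Consider a packet $p$ whose path has $h\le k$ nodes. The following quantities all refer to the original rates.

- $T_j$: its transmission time at its $j$-th node.
- $a_j$: the time at which it would reach that node if it never waited.
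- $S=o(p)-a_h-T_h$: its slack.
- $d_j=a_j+T_j+S$: its LSTF rank at that node. Thus $d_h=o(p)$.
- $[a_j,d_j]$: its *window* at that node.

**Observation 1:** In the original execution, each transmission lies within its window, and the last one occupies exactly $[a_h+S,d_h]$. Transmissions at the same node do not overlap.

## B Perfect Replay with Speedup

### B.1 Necessary Condition for a Replay Failure

Suppose each node preemptively serves a packet of lowest rank, where a packet's rank at a given node is fixed. For each packet and hop, choose a *due arrival* $r_j$ and a *due departure* $f_j>r_j$. We require that $r_1=i(p)$ and that $r_{j+1}$ equal $f_j$ plus the next propagation delay.

**Lemma 1.** *Suppose some due departure is missed. Then there are a node $\alpha$, a packet $p$ with due times $r<f$ at $\alpha$, a time $t\le r$, and a set $Q$ of packets such that:*

1. *each packet of $Q$ has rank at $\alpha$ at most that of $p$, and reaches $\alpha$ during $[t,f]$, no later than its own due arrival;*
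2. *the original transmissions of $Q$ at $\alpha$ do not fit in any interval of length $s(f-t)$.*

**Proof.** Let $f$ be the earliest missed due departure, belonging to $p$ at $\alpha$. Every due arrival earlier than $f$ is then met. Hence $p$ arrives by $r$, and any packet that reaches $\alpha$ by time $f$ does so by its due arrival.

Let $t\le r$ be the earliest time such that, throughout $[t,f]$, node $\alpha$ holds an unfinished packet of rank at most that of $p$. Let $Q$ be the set of packets of such rank that arrive in $[t,f]$. The node serves $Q$ at speed $s$ throughout $[t,f]$ without finishing it. So the original transmission times of $Q$ sum to more than $s(f-t)$. ∎

In each application below, the last due departure is at most $o(p)$. It therefore suffices to contradict the conclusion of Lemma 1. We write $\Delta=f-t$.

### B.2 The Geometric Split

Put $A=1/(4^{1/m}-1)$. Since $\varphi'=\ln4\cdot\max\{\varphi,1-\varphi\}$, we have $x_j\ge4^{1/m}x_{j-1}$ and $1-x_{j-1}\ge4^{1/m}(1-x_j)$. Equivalently,
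$$x_{j-1}\le A(x_j-x_{j-1}),\qquad 1-x_j\le A(x_j-x_{j-1}).$$
Set $r_j=a_j+x_{j-1}S$. Set $f_j=a_j+T_j+x_jS$ for $j<h$, and $f_h=d_h$. The scheduler uses $f_j$ as the rank.

Each packet of $Q$ has $[r_j,f_j]\subseteq[t,f]$. If $\alpha$ is its last node, its original transmission lies in $[t,f]$ by Observation 1. Otherwise $(x_j-x_{j-1})S\le\Delta$, so its window satisfies
$$[\,r_j-x_{j-1}S,\;f_j+(1-x_j)S\,]\subseteq[\,t-A\Delta,\;f+A\Delta\,].$$
This contradicts Lemma 1 whenever
$$s\ge2A+1=\frac{4^{1/m}+1}{4^{1/m}-1}=\coth\frac{\ln2}{m}.$$
The inequality $\coth u\le1/u+u/3$ completes the upper bound of Theorem 1. For $m=2$ we have $2A+1=3$. ∎

### B.3 LSTF

Fix numbers $1=\rho_0\ge\dots\ge\rho_m\ge0$. Set $r_j=a_j+(1-\rho_{j-1})S$. Set $f_j=d_j-\rho_jS$ for $j<h$, and $f_h=d_h$.

Apply Lemma 1, and let $d$ be the rank of $p$ at $\alpha$. Suppose $\rho\in[1/s,1]$ satisfies $\rho\le\rho_{j-1}$ whenever $\alpha$ is the $j$-th node, but not the last, of a packet in $Q$.

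For such a packet, $t\le a_j+(1-\rho)S$ and $a_j+S\le d$. Hence $S\le(d-t)/\rho$, and
$$a_j\ge t-(1-\rho)S\ge d-(d-t)/\rho .$$
A packet of $Q$ at its last node was originally sent within $[t,d]$. So all of $Q$ was originally sent within $[d-(d-t)/\rho,\,d]$, and Lemma 1 gives $s(f-t)<(d-t)/\rho$.

Now let $j$ and $S$ refer to $p$. Since $d-t\ge d-r\ge\rho_{j-1}S$,
$$d-f>\Big(1-\frac1{s\rho}\Big)(d-t)\ge\Big(1-\frac1{s\rho}\Big)\rho_{j-1}S\ge0 .$$
Thus $\alpha$ is not the last node of $p$, and
$$\rho_j>\Big(1-\frac1{s\rho}\Big)\rho_{j-1}.\tag{1}$$

*General schedules.* Take $\rho_j=(1-1/m)^j$ and $\rho=\rho_{m-1}$. If $s\ge m^m/(m-1)^{m-1}$, then $s\rho\ge m$, contradicting (1).

*Layered schedules.* Take $s=m$ and $\rho_j=1-j/m$. If $\alpha$ has position $j\le m$, use $\rho=\rho_{j-1}$. Then (1) reads $\rho_j>\rho_{j-1}-1/m$, which is false. If $\alpha$ has position $k$, use $\rho=1$. Then $\alpha$ is the last node of $p$, again a contradiction.

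This proves the upper bounds of Theorems 2 and 4. ∎

### B.4 Simple Priorities

A packet's rank is $D=S+\sum_jT_j$. Let $b_j$ be $i(p)$ plus the propagation delay before its $j$-th node. Its window there lies in $[b_j,b_j+D]$. Set $r_j=b_j+(j-1)D/k$ and $f_j=b_j+jD/k$.

Apply Lemma 1, and let $D$ be the rank of $p$. Then $\Delta\ge D/k$. Every packet of $Q$ has rank at most $D$ and satisfies $t-(1-1/k)D\le b_j\le f$. Its window therefore lies in $[t-(1-1/k)D,\;f+D]$. This interval has length at most $2k\Delta$, which proves Theorem 3. ∎

## C Building Viable Schedules

In all our counterexamples, transmission times are 1 and paths have exactly $k$ nodes. Arrival times, propagation delays and slacks are integers. We specify $o(p)$ by giving the slack $S\ge0$, so each window consists of $Y=S+1$ unit slots.

Call a node *loose* if, after any one of its packets is given any slot in its window, the assignment extends so that all its packets have distinct slots in their windows. A *tree schedule* has three properties:

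- the incidence graph of its packets and the nodes they use is a tree;
- every node is loose;
- every packet is alone at its last node.

**Lemma 2.** *Every tree schedule is viable.*

**Proof.** We choose an offset $w\in\{0,\dots,S\}$ for each packet. It is sent at time $a_j+w$ for $j<k$, and at $a_k+S$ at its last node. This respects the order of its hops and gives output time exactly $o(p)$.

Root the tree at a packet, give that packet offset 0, and work outward. On reaching a node, exactly one of its packets has an offset. Looseness supplies conflict-free offsets for the others. ∎

**Gluing:** Take node-disjoint tree schedules. Suppose each has a *marked* packet that is alone at its nodes $j,\dots,k$, where $j\le m$ may differ between schedules. Identify the $j$-th nodes of the marked packets into one node $\alpha$. If $\alpha$ is loose, the result is a tree schedule.

**Observation 2:** Under a deterministic local scheduler, each marked packet reaches $\alpha$ exactly when it would if its own part were run alone on the same nodes. To see this, consider the nodes of that part other than the marked packet's nodes $j,\dots,k$. No packet enters this set from any other node, so the execution on it is unchanged.

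## D Replay Failure with LSTF

Assume $m\ge2$, and that LSTF with speedup $s$ replays every tree schedule with zero propagation delays. In such schedules $d_{j+1}=d_j+1$.

A *$(j,n,Y)$-gadget* is such a tree schedule with a marked packet that:

- has windows of size $Y$;
- is alone at its nodes $j,\dots,k$;
- reaches its $j$-th node at a time in $[d_j-n,\,d_j-n+1)$ that does not depend on tie-breaking.

A single packet gives a $(1,n,n)$-gadget. Call $\lambda>0$ *attainable* if, for all large $n$, there is a $(j,n,Y)$-gadget with $j\le m$ and $Y\ge\lambda n$. Thus 1 is attainable.

**Lemma 3.** *Let $\lambda$ be attainable, let $0<\mu<\lambda$, and let $n$ be large enough. Suppose a $(j,n,Y)$-gadget exists with $j\le m$ and $Y\ge2$. Then a $(j+1,n',Y)$-gadget exists for every integer $n'$ with $(1-\mu/s)n\le n'\le n-2$.*

**Proof.** Shift the given gadget in time so that its marked packet $p$ has $d_j=n$ and arrives in $[0,1)$. Take a $(j',n-k,Y')$-gadget with $j'\le m$ and $Y'\ge\lambda(n-k)$. Shift it so that its marked packet has $d_{j'}=n-k-1$ and arrives at some $\tau\in[-1,0)$.

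Let $C$ be the least integer with $\tau+(C+1)/s\ge n+1-n'$. Then $2s<C<\mu n+2s$, so $C\le Y'-2$ for large $n$. Glue the first gadget to $C$ copies of the second. The new node is loose, because $p$ has at least two slots and the other $C$ packets share a window of at least $C+2$ slots.

These $C$ packets arrive together at $\tau$, have lower rank than $p$, and occupy the node until $\tau+C/s>1$. So $p$ leaves at time
$$\tau+(C+1)/s\in[\,n+1-n',\;n+2-n'\,).$$
Since $d_{j+1}=n+1$, this is the required gadget. ∎

Let $\lambda^*\ge1$ be the supremum of the attainable values.

**Step 1: $\lambda^*\le s$.** Otherwise, apply Lemma 3 to a single packet with $\mu>s$ and $n'=-k$. That packet reaches its second node no earlier than $d_2+k>o(p)$, so the replay fails.

**Step 2: a fixed-point inequality.** Let $0<\mu<\lambda^*$ and $\gamma=1-\mu/s\in(0,1)$. Given a large $n$, put $n_m=n$ and $n_j=\lfloor n_{j+1}/\gamma\rfloor$ for $j<m$. Start from a $(1,n_1,n_1)$-gadget and apply Lemma 3 a total of $m-1$ times. This gives an $(m,n,n_1)$-gadget with $n_1=\gamma^{-(m-1)}n-O(1)$.

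Hence $\lambda^*\gamma^{m-1}\ge1$. Letting $\mu\to\lambda^*$,
$$1\le\lambda^*\Big(1-\frac{\lambda^*}s\Big)^{m-1}\le\frac sm\Big(1-\frac1m\Big)^{m-1},$$
because $\lambda(1-\lambda/s)^{m-1}$ is maximized on $[0,s]$ at $\lambda=s/m$. This completes Theorem 2. ∎

If LSTF computes slacks from the faster rates, each rank in these schedules increases by less than $k$. The comparison of ranks in Lemma 3 is unaffected, so the same lower bound holds.

## E Replay Failure for Every Local Scheduler

A *type* is an integer sequence $0=y_0\le y_1\le\dots\le y_m=Y$ with $Y\ge1$. Its $j$-th *piece* is $[y_{j-1},y_j]$. This piece has *past* $y=y_{j-1}$, *length* $\delta=y_j-y_{j-1}$ and *future* $z=Y-y_{j-1}$.

Put $c=s+2$. A *selection* picks one piece from each type. It is *compatible* if any two selected pieces, possibly the same one, satisfy
$$y+z'\le s\max\{\delta,\delta'\}+c.\tag{2}$$
We first show that a successful scheduler yields a compatible selection. We then show that compatible selections force $s$ to be large.

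### E.1 From Schedulers to Selections

**Lemma 4.** *For every $M$ there is a finite network with the following property. If a deterministic local scheduler with speedup $s$ replays all tree schedules on it, then the types with $Y\le M$ have a compatible selection.*

**Step 1: The network.** The nodes are $1,\dots,N$, with $N$ fixed in Step 2. For all $u<v$ and $\delta\in\{0,\dots,M\}$, there is a link from $u$ to $v$ labelled $\delta$, with propagation delay $(M+1)(v-u)-1-\delta\ge0$. The *local time* at $v$ is the true time minus $(M+1)v$. A packet that leaves $u$ on this link at local time $t$ reaches $v$ at local time $t-1-\delta$.

A packet of type $\theta=(y_0,\dots,y_m)$, with $Y\le M$, has slack $Y-1$ and visits $k$ nodes in increasing order. It enters at local time 0, and its $j$-th link has label $y_j-y_{j-1}$. In local time, its window at its $j$-th node is therefore
$$[-y_{j-1},\;Y-y_{j-1}].$$
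Say that the packet is *behind* at a node if it does not arrive there before local time 0. Every packet is behind at its first node. A packet that is behind at its last node is overdue, since its window there ends at local time 0.

**Step 2: Removing node identities.** A *pattern* is a tree schedule of such packets, specified only up to an order-preserving renaming of its nodes. Looseness depends only on local times, so every placement of a pattern is viable by Lemma 2. Since last nodes are private, there are finitely many patterns with a given number of nodes.

Let $K$ be the number of pairs $(\theta,j)$ with $Y\le M$ and $1\le j\le k$. Put $n_\ell=k(2M)^\ell$ for $0\le\ell\le K$. For each $a\le n_K$, colour every $a$-set of nodes as follows: run each $a$-node pattern alone on that set, and record which packets are behind at which hops. The number of colours is bounded independently of $N$ and of the scheduler.

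Ramsey's theorem says that, for all $a$, $b$ and $g$, every $g$-colouring of the $a$-subsets of a large enough set is constant on the $a$-subsets of some $b$-set. Apply it successively for $a=1,\dots,n_K$. For large enough $N$, we obtain a set $X$ of $n_K$ nodes in which subsets of equal size have equal colour. We place all patterns inside $X$. Being behind is then a property of the pattern alone.

**Step 3: Selecting the pieces.** A *witness* for $(\theta,j)$ is a pattern with a marked packet of type $\theta$ that is alone at its nodes $j,\dots,k$ and is behind at its $j$-th node. Let $W_\ell$ be the set of pairs that have a witness with at most $n_\ell$ nodes.

These sets are nested, and $W_0$ contains every $(\theta,1)$. Since there are only $K$ pairs, $W_\ell=W_{\ell+1}$ for some $\ell<K$. No pair $(\theta,k)$ belongs to this set, because the scheduler never fails. So each $\theta$ has an index $j\le m$ with $(\theta,j)\in W_\ell$ and $(\theta,j+1)\notin W_{\ell+1}$. Select its $j$-th piece.

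**Step 4: Compatibility.** Suppose the selected pieces $(\theta,j)$ and $(\theta',j')$ violate (2). Take $\max\{y-1,0\}$ copies of a witness for the first and $\max\{z'-1,0\}$ copies of a witness for the second, each with at most $n_\ell$ nodes. Glue them at a node $\alpha$.

The parts share only $\alpha$, so their node orders extend to a common linear order. At $\alpha$, packets of the first kind can use any slot in $[-y,0]$, and those of the second kind any slot in $[0,z']$. Each nonempty group has a spare slot, so $\alpha$ is loose. We have built a pattern with at most $2Mn_\ell=n_{\ell+1}$ nodes.

By Observation 2 and Step 2, all the marked packets are behind at $\alpha$. There are at least $y+z'-2>s(\max\{\delta,\delta'\}+1)$ of them. So one has not left $\alpha$ by local time $\max\{\delta,\delta'\}+1$, and it is behind at its next node. Then $(\theta,j+1)$ or $(\theta',j'+1)$ lies in $W_{\ell+1}$, a contradiction. ∎

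### E.2 Compatible Selections Need Large Speedup

Suppose that speedup $s$ suffices on every network. By Lemma 4, for each $M$ the types with $Y\le M$ have a compatible selection. There are finitely many such selections for each $M$, and compatibility survives restriction. By König's lemma, there is a compatible selection on all types.

For an integer $u\ge0$, let $L(u)$ and $R(u)$ be the largest past and the largest future among selected pieces of length at most $u$. Set both to 0 if there are no such pieces. These functions are nondecreasing, and (2) gives
$$L(u)+R(u)\le su+c.\tag{3}$$

**Three congestion points ($m=2$):** One of the two pieces of the type $(0,y,y+\delta)$ is selected, so
$$\delta\le R(y)-y\quad\text{or}\quad y\le L(\delta).$$
Taking $\delta=0$ shows that $R(y)\ge y$ for all $y>L(0)$. Counting the pairs $(y,\delta)\in\{1,\dots,n\}^2$ and using (3),
$$n^2\le\sum_{u=1}^n\big(\max\{R(u)-u,0\}+L(u)\big)\le(s-1)\frac{n^2}2+O(n).$$
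Hence $s\ge3$, and so $s^*(3)=3$.

**Any number of congestion points:** Consider the nested rectangles
$$B_u=[0,L(u)+u]\times[0,R(u)].$$
By (3), the two side lengths of $B_u$ sum to at most $\sigma_u=(s+1)u+c$. For real $x,z\ge0$, let $\sigma(x,z)=\sigma_u$ for the least $u$ with $(x,z)\in B_u$, or $\infty$ if there is none. Then $\sigma$ is nondecreasing in each argument, and $\sigma(x,z)\ge x+z$.

For real $Y\ge1$, give $[0,Y]$ the density $1/\sigma(x,Y-x)$, which is at most $1/Y$. Let $F(Y)$ be its total mass. We bound $F$ from below at every $Y$, and from above on average.

**Step 1: $F(Y)\ge m/(s+1)-O(1/Y)$.** First let $Y$ be an integer, and let $[y,y+\delta]$ be the selected piece of a type ending at $Y$. Each point $x$ of this piece has $x\le L(\delta)+\delta$ and $Y-x\le R(\delta)$. So $Y\le\sigma(x,Y-x)\le\sigma_\delta$, and the piece has mass at least
$$\frac{\delta}{\sigma_\delta}=\frac{1-c/\sigma_\delta}{s+1}\ge\frac{1-c/Y}{s+1}.$$

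Now cut $[0,Y]$ into $m$ intervals of equal mass, and round the cut points down to integers. This gives a type in which every piece has mass at most $F(Y)/m+1/Y$. One of these pieces is selected, which proves the claim for integers. For real $Y$, monotonicity of $\sigma$ gives $F(Y)\ge F(\lceil Y\rceil)-1/Y$.

**Step 2: $\int_1^Z F(Y)\,dY/Y\le\ln2\cdot\ln Z+1$ for all $Z\ge1$.** Substitute $Y=x+z$ and write $1/\sigma=\int_\sigma^\infty dv/v^2$. By Tonelli's theorem,
$$\int_1^Z\frac{F(Y)}Y\,dY=\int_0^\infty\frac{J(v)}{v^2}\,dv,\qquad J(v)=\iint_{\substack{x,z\ge0,\;1\le x+z\le Z\\ \sigma(x,z)\le v}}\frac{dx\,dz}{x+z}.$$
We have $J(v)=0$ for $v<1$, and $J(v)\le Z$ for all $v$. The set $\{\sigma\le v\}$ is either empty or a rectangle $[0,a]\times[0,b]$ with $a+b\le v$. Since binary entropy is at most $\ln 2$,
$$J(v)\le\int_0^a\!\!\int_0^b\frac{dz\,dx}{x+z}=(a+b)\ln(a+b)-a\ln a-b\ln b\le v\ln2 .$$
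Using this bound on $[1,Z]$, and $J\le Z$ beyond it, proves the claim.

Combining the two steps gives
$$\frac m{s+1}\ln Z-O(1)\le\ln2\cdot\ln Z+1 .$$
Letting $Z\to\infty$ yields $s\ge m/\ln2-1$. This completes Theorem 1. ∎

### E.3 Layered Schedules

Let $s<m$, and choose an integer $\delta$ with $m\delta\ge s(\delta+1)$. Use Steps 1 and 2 of Lemma 4 with $M=m\delta$, and consider the type $\theta=(0,\delta,\dots,m\delta)$.

A single packet is a layered witness for $(\theta,1)$. Given a layered witness for $(\theta,j)$ with $j\le m$, glue $M$ copies of it. The result is layered. The new node is loose, because its $M$ packets share a window of $M$ slots. One of them leaves no earlier than local time $M/s\ge\delta+1$, so we obtain a layered witness for $(\theta,j+1)$.

After $m$ rounds we have used at most $kM^m\le n_K$ nodes, and some packet is overdue. This completes Theorem 4. ∎

### E.4 Randomized Schedulers

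Let $s$ be below one of the lower bounds of Theorems 1 and 4. The proofs above give a network and a finite family $\mathcal F$ of viable schedules such that every deterministic local scheduler fails on some member of $\mathcal F$.

Take $n$ disjoint copies of this network, and run an independent, uniformly random member of $\mathcal F$ on each. Fix all the scheduler's random bits, including any shared ones. Its behaviour on each copy is then deterministic and depends only on that copy's schedule. So it succeeds on all copies with probability at most $(1-1/|\mathcal F|)^n$.

By averaging, some fixed viable schedule is replayed with at most this probability, which tends to 0 as $n$ grows. ∎
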